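# The Reach of Platonic Reasoning: What an Exact Alignment Guarantees Without Training on Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently wide Platonic JEPA, followed by one linear map, returns the conditional mean of a frozen anchor's embedding given a text. Balestriero and LeCun ask whether this alignment is enough for reasoning about the anchor's modality. We study the question in the worst case over all worlds that share the alignment and both unpaired distributions.

For every question with finitely many answers, the best guaranteed accuracy is the supremum of a pair-free objective over convex scores. On a finite corpus, it equals one exactly when rounds of linear scoring isolate the answer.

Our main result is a barrier. Suppose that, within each of any number of latent systems, the state is Gaussian and the anchor sees it through Gaussian noise at signal-to-noise ratio at most $\kappa\ge1$. Then every guarantee is matched, up to $\varepsilon$, by knowing the system and $\exp(O_\varepsilon(\kappa\log2\kappa))$ linear functions of the state. This number does not depend on the dimension, the corpus or the number of answers, and $\exp(\Omega(\kappa))$ functions can be necessary.

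For isotropic Gaussian embeddings with equal canonical correlations, the questions that become answerable as the ceiling tends to one, uniformly in the dimension, are exactly those close to Lipschitz functions of boundedly many directions. The proofs rest on a junta theorem for differences of convex functions.

## 1 Introduction

Encoders trained on separate modalities often agree up to a linear map [1, 2], which offers a cheap route from scientific data to language. Platonic Reasoning [3] takes this route. It freezes an encoder of the source modality, the *anchor*, trains a text encoder without pairs, and joins the two by a linear map. Its theory identifies the ideal outcome. A sufficiently wide *Platonic JEPA*, followed by the map, computes
$$b(t)=\mathbb E[g\mid t],$$
the mean anchor embedding $g$ of the inputs that a text $t$ describes [3, Theorem 3(ii)].

Whether this suffices for reasoning is asked in [3] and tested there by experiment. The theorems of [3] stop at $b$ and do not bound the accuracy of any answer. The step is not automatic: a reader must go from $g$ to the text, whereas $b$ is a first moment in the other direction. We grant the method the exact function $b$ and unlimited unpaired data on both sides, and ask: *which questions does this information guarantee that it can answer?*

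Decoders trained on text alone suggest a guess. They learn to invert $b(t)$ plus Gaussian noise [3, 4], so one might expect a good alignment to guarantee every question that is stable under noise. This guess is false. **When states are Gaussian within each system and the anchor is noisy, an alignment guarantees no more than recognizing the system and reading a bounded number of linear attributes.** Our contributions are as follows.

1. **An optimal pair-free reader.** For arbitrary distributions with finite means, maximizing one objective over convex scores approaches the best guaranteed accuracy. On a finite corpus, we characterize the questions for which this accuracy is one (Theorems 1 and 2).
2. **A barrier that does not depend on the dimension.** For Gaussian-mixture states under Gaussian noise, at signal-to-noise ratio at most $\kappa$, the system and $\exp(O_\varepsilon(\kappa\log 2\kappa))$ linear attributes match every guarantee up to $\varepsilon$. A weaker bound covers strongly log-concave components (Theorem 3, Proposition 1).
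3. **A characterization for isotropic Gaussian embeddings.** With equal canonical correlations, the exponent is optimal up to its logarithm, and we identify the questions that a high ceiling guarantees. A yes/no question that correlates with no low-dimensional function can be read almost perfectly in two indistinguishable worlds by opposite rules (Theorem 4).
4. **A junta theorem.** On Gaussian space, a probability vector that becomes convex after adding one slowly growing convex function is close to a function of few directions (Theorem 5).

## 2 Convex Readers Get Everything That an Alignment Guarantees

This section holds for any anchor and any corpus. We first compute the best guaranteed accuracy, and then determine when it is perfect.

### 2.1 One Pair-Free Objective Is Optimal

**Setting.** A text $t$ has law $P$, and the anchor embedding $g\in\mathbb R^d$ of its source input has law $\nu$. A *world* is a joint law of $(t,g)$. It is *consistent* if its marginals are $P$ and $\nu$ and $\mathbb E[g\mid t]=b(t)$. The true world is consistent.

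A *question* assigns to each text an answer $Y$ in a finite set $\mathcal A$. A *reader* maps $g$ to a probability vector $p(g)$ on $\mathcal A$, and its accuracy in a world is $\mathbb E\,p_Y(g)$. A method that uses only $(P,b,\nu)$ and the question returns the same reader in every consistent world. The best it can guarantee is therefore
$$\mathrm{Acc}^\star=\sup_{p}\ \inf_{\text{consistent worlds}}\mathbb E\,p_Y(g).$$

Throughout, $C$ and $c_0$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\Pi_V$ is the orthogonal projection on $V$.

**Assumption.** **(A1)** $\mathbb E|g|<\infty$.

**Convex readers.** For $a\in\mathbb R^{\mathcal A}$, let $\sigma(a)$ be the solution of $\sum_y(a_y-\sigma)_+=1$. Given convex Lipschitz scores $\varphi_y:\mathbb R^d\to\mathbb R$, define
$$p^\varphi_y=\big(\varphi_y-\sigma(\varphi)\big)_+,\qquad J(\varphi)=\mathbb E_{t\sim P}\,\varphi_Y(b(t))-\mathbb E_{g\sim\nu}\,\sigma(\varphi(g)).$$
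The first term of $J$ uses only texts, and the second only source inputs.

> **Theorem 1 (Convex Readers Are Optimal).** Assume (A1).
>
> (i) The reader $p^\varphi$ has accuracy at least $J(\varphi)$ in every consistent world, and $\mathrm{Acc}^\star=\sup_\varphi J(\varphi)$.
>
> (ii) For affine scores, $J(\varphi)$ equals the paired objective $\mathbb E[\varphi_Y(g)-\sigma(\varphi(g))]$. If some affine scores almost surely rank the true answer strictly first, then $\mathrm{Acc}^\star=1$.
>
> (iii) The posterior of $Y$ given $g$ in any one consistent world has error at most $2(1-\mathrm{Acc}^\star)$ in all of them. (Proof in Appendix A.1.)

Part (iii) supports the decoder of [3]. Suppose that $b(t)$ plus its centered training noise has law $\nu$, a condition on unpaired data. An ideal decoder trained on text alone is then within a factor two of the optimal worst-case error, on all questions at once.

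The ingredients of this theorem are classical. The reader $p^\varphi$ is the sparsemax [5], and with affine scores $J$ is the objective of minimax classification [6, 7]. That class means determine a linear classifier goes back to Chow [8] and underlies learning from label proportions [9]. The factor two follows the nearest-neighbor argument of [10]. Convex scores enter through Strassen's theorem [11].

### 2.2 Perfect Answers Come from Linear Eliminations

Let the set $\mathcal T$ of texts be finite, as in [3]. A *linear elimination* starts from the list $\mathcal L_0=\mathcal T$. In round $j$, it gives each text $t'$ a score $\ell_{j,t'}(g)$ that is affine in $g$, and it keeps
$$\mathcal L_j(g)=\operatorname*{argmax}_{t'\in\mathcal L_{j-1}(g)}\ell_{j,t'}(g).$$
For example, a decision tree with linear tests and one text per leaf is such an elimination.

> **Theorem 2 (When Alignment Gives Perfect Answers).** Assume (A1) and $|\mathcal T|<\infty$. Then $\mathrm{Acc}^\star=1$ if and only if there is a linear elimination such that, almost surely in the true world, the true text survives and all survivors have the same answer. A single elimination with at most $(d+1)|\mathcal T|$ rounds, built from $(P,b,\nu)$, serves all such questions. (Proof in Appendix A.2.)

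In short, an alignment can determine a nonlinear reader exactly, even when the anchor keeps nuisance. The proof is facial reduction [12]. The one-round case corresponds to the power diagrams of [13], and its iteration to the recursively regular subdivisions of [14].

An elimination needs hard boundaries that the nuisance never crosses. We now turn to anchors whose nuisance blurs the state.

## 3 A Noisy Anchor Guarantees Only Low-Dimensional Questions

We first state the barrier for an arbitrary corpus. We then show that it is nearly tight for Gaussian embeddings, and finally state the analytic result behind it.

### 3.1 The System and a Few Attributes Match Every Guarantee

**Assumption.** **(A2)** Some consistent world, for instance the true one, carries a *system* $c$ in a countable set, a *state* $u\in\mathbb R^d$ and a *noise* $\xi\in\mathbb R^d$ such that:

- given $c$, we have $u\sim N(m_c,\Sigma_c)$, and $\xi\sim N(0,\Gamma_c)$ is independent of $(t,u)$;
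- $\mathbb E[g\mid t,c,u,\xi]=u+\xi$;
- $\Sigma_c\preceq\kappa\,\Gamma_c$ for every $c$, with $\kappa\ge1$.

The text may depend on the system and the state in any way, so it may describe only part of the scene. The systems may be arbitrarily far apart. The anchor may also carry any further centered nuisance on top of $\xi$.

For $\varepsilon\in(0,1)$ and a large enough $C$, set
$$K(\kappa,\varepsilon)=\exp\Big(\frac{C\kappa}{\varepsilon^2}\log\frac{2\kappa}{\varepsilon}\Big).$$

> **Theorem 3 (The Barrier).** Assume (A1) and (A2). For every question and every $\varepsilon\in(0,1)$, there are linear maps $L_c$ of rank at most $K(\kappa,\varepsilon)$ and a rule that predicts $Y$ from $(c,L_cu)$ with accuracy at least $\mathrm{Acc}^\star-\varepsilon$. (Proof in Appendix A.4.)

Hence, if the system and any $K(\kappa,\varepsilon)$ linear attributes predict a question no better than a blind guess, then no pair-free method can guarantee to beat that guess by more than $\varepsilon$. At a fixed signal-to-noise ratio, wider embeddings and more unpaired data do not move this barrier.

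The controls of [3] attribute most of the gain on open questions to recognizing the physical system. Theorem 3 is consistent with that finding, although a worst-case theorem cannot establish its cause.

The barrier does not require Gaussian states.

> **Proposition 1 (Log-Concave States).** Assume (A1), and modify (A2) as follows: $\Gamma_c=I$, and given $c$ the state has a density $e^{-W_c}$ with $W_c-|\cdot|^2/(2\kappa)$ convex. Then Theorem 3 holds with rank at most $\exp(C\kappa^3/\varepsilon^{12})$. (Proof in Appendix A.5.)

### 3.2 For Gaussian Embeddings, the Barrier Is Nearly Tight

LeJEPA, the training recipe used in [3], drives embeddings towards an isotropic Gaussian [15]. We consider the case where both encoders reach this target.

**Assumption.** **(A3)** The text embedding $f=f(t)$ and the anchor $g$ each have law $N(0,I_d)$, and $b=\rho f$ with $0<\rho<1$.

Here $\rho$ is the ceiling of [3], and $f$ attains it. We put $\kappa=1/(1-\rho^2)$. The *Gaussian world* $g=\rho f+\sqrt{1-\rho^2}\,z$, with $z$ an independent standard Gaussian, is consistent and satisfies (A2) with one system.A random sign $s$ is *$\varepsilon$-diffuse* for a vector $x$ if $\mathbb E\big|\mathbb E[s\mid\Pi_Vx]\big|\le\varepsilon$ whenever $\dim V\le K(\kappa,\varepsilon)$.

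> **Theorem 4 (What a High Ceiling Guarantees).** Assume (A3), and let $\varepsilon\in(0,1)$.
>
> (i) Every question has a reader that depends on at most $K(\kappa,\varepsilon)$ directions of $g$ and has accuracy at least $\mathrm{Acc}^\star-\varepsilon$ in every consistent world.
>
> (ii) If $\kappa$ is large in terms of $\varepsilon$ and $d=\lfloor e^{c_0\varepsilon^2\kappa}\rfloor$, some yes/no question has $\mathrm{Acc}^\star\ge1-\varepsilon$, while no function of $\sqrt d$ directions of $f$ predicts it with accuracy above $\frac12+\varepsilon$.
>
> (iii) A family of questions, in any dimensions, has $\mathrm{Acc}^\star\to1$ uniformly as $\rho\to1$ if and only if the following holds. For every $\eta>0$ there are $k$ and $L$ such that each question is predicted with accuracy at least $1-\eta$ by an $L$-Lipschitz probability vector that depends on at most $k$ directions of $f$.
>
> (iv) If $Y\in\{\pm1\}$ is $\varepsilon$-diffuse for $f$, and $h(g)\in\{\pm1\}$ is $\varepsilon$-diffuse for $g$, then $\mathbb P(Y=h(g))\ge1-4\varepsilon$ in some consistent world. (Proof in Appendix A.6.)

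**A comparison that alignment cannot settle.** For even $d$, let $Q(v)$ be the inner product of the two halves of $v$, and let $Y=\operatorname{sign}Q(f)$. The question asks whether two parts of a scene agree.

In the Gaussian world, the central limit theorem shows that the reader $\operatorname{sign}Q(g)$ has accuracy tending to $1-\arccos(\rho^2)/\pi$ as $d\to\infty$. This is close to one at a high ceiling.

For fixed $\rho$ and $\varepsilon$, however, $\pm\operatorname{sign}Q$ is $\varepsilon$-diffuse in large dimension (Appendix A.6). By (iv), the same reader is almost always right in one consistent world and almost always wrong in another. The anchor holds the answer in both worlds, and they have the same Platonic JEPA, map, ceiling and unpaired data.

### 3.3 Convexity Forces Few Directions

Write $\Psi=\sigma(\varphi)$. Both $\Psi$ and $\Psi+p^\varphi_y=\max(\varphi_y,\Psi)$ are convex. The objective $J$ charges the reader for the growth of $\Psi$ under the nuisance, so a useful reader has growth at most one. The next theorem turns this into a bound on dimension.

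> **Theorem 5 (A Junta Theorem for Differences of Convex Functions).** Let $z\sim N(0,I_d)$ and $\lambda,\delta\in(0,1]$. Let $p:\mathbb R^d\to[0,1]^{\mathcal A}$ satisfy $\sum_yp_y\le1$. Suppose that $\Psi$ is convex and Lipschitz, that every $\Psi+p_y$ is convex, and that
> $$\mathbb E\big[\Psi((1+\lambda)z)-\Psi(z)\big]\le1.$$
> Then there is a subspace $V$ with
> $$\dim V\le\exp\Big(\frac{C}{\lambda\delta}\log\frac2{\lambda\delta}\Big),\qquad \mathbb E\big|p(z)-\mathbb E[p(z)\mid\Pi_Vz]\big|^2\le\delta.$$
> (Proof in Appendix A.3.)

This is an analogue of Friedgut's theorem [16]. Convexity gives two facts: $p$ is close to a low-degree polynomial, and its gradient can be rounded to few values. Low degree alone is not enough, as $Q$ shows. The proof combines the two facts by showing that the low-degree part of a vector field with few values has low approximate rank.

The closest earlier work is that of De, Nadimpalli and Servedio [17], who introduced convex influences and asked for a Friedgut theorem for convex sets. With O'Donnell, they proved a dimension-free junta theorem for norms [18]. Measuring a function by the Gaussian width of its gradients is due to Eldan [19]. Theorem 5 treats arbitrarily many differences of convex functions at once, with an exponent that is nearly linear in $1/\lambda$.

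## 4 Conclusion

An exact alignment guarantees what convex scores can certify from unpaired data. On a finite corpus, it gives perfect answers exactly when linear eliminations do. For Gaussian-mixture states under Gaussian noise, it guarantees no more than the system and a number of linear attributes set by the signal-to-noise ratio. A guarantee beyond this point needs more information than the alignment holds, such as a validated model of the nuisance or higher moments learned from pairs.

# Appendix

## A Proofs

For a scalar or vector function of a standard Gaussian $z$, $\|\cdot\|$ is the $L^2$ norm. We write $F^{\le D}$ for the projection on polynomials of degree at most $D$, and $F^{>D}=F-F^{\le D}$. The Gaussian width of a set is $w(S)=\mathbb E\sup_{a\in S}\langle a,z\rangle$.

We use the following known facts.

- **(F1)** [11] Let $\mu,\mu'$ be finite measures on $\mathbb R^d$ with finite first moments. If $\int\varphi\,d\mu\le\int\varphi\,d\mu'$ for all convex Lipschitz $\varphi$, then some Markov kernel carries $\mu$ to $\mu'$ and has mean $a$ at $\mu$-almost every $a$.
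- **(F2)** [20] For a function that is affine in two arguments and continuous in the first, a minimum over a compact convex set in the first argument commutes with a supremum over a convex set in the second.
- **(F3)** Hypercontractivity [21]: for scalar $F$ and $\ell\ge2$, $\|F^{\le D}\|\le(\ell-1)^{D/2}\|F\|_{L^{\ell/(\ell-1)}}$.
- **(F4)** Sudakov's inequality [22]: a bounded set $S$ contains an $r$-net with at most $\exp(Cw(S)^2/r^2)$ points.
- **(F5)** If $W-|\cdot|^2/(2\kappa)$ is convex, the density $e^{-W}$ satisfies $\operatorname{Var}F\le\kappa\,\mathbb E|\nabla F|^2$ [23]. It is also the image of a standard Gaussian under a $\sqrt\kappa$-Lipschitz map [24].

We also use that $s\mapsto\mathbb E\Psi(sx)$ is nondecreasing on $[0,\infty)$ when $\Psi$ is convex and $x$ is centered.

### A.1 Proof of Theorem 1

(i) Describe a joint law of $(Y,g)$ by its posterior $\omega(g)$. These posteriors form a convex, weak-* compact subset of $L^\infty(\nu)^{\mathcal A}$. A posterior comes from a consistent world if and only if
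$$\int\sum_y\omega_y\varphi_y\,d\nu\ \ge\ \mathbb E\varphi_Y(b)\qquad\text{for all convex Lipschitz scores }\varphi.\tag{1}$$
Necessity is Jensen's inequality given $t$. For sufficiency, apply (F1) for each $y$ to the law of $b$ on $\{Y=y\}$ and to $\omega_y\nu$. Then draw $g$ from the kernel of $Y$ at the point $b(t)$.

Fix a reader $p$, and consider
$$\int\sum_y\omega_y(p_y-\varphi_y)\,d\nu+\mathbb E\varphi_Y(b).$$
The scores form a cone. Hence the supremum over $\varphi$ is the accuracy of $p$ when (1) holds, and $+\infty$ otherwise. By (A1), the expression is weak-* continuous in $\omega$. So (F2) gives
$$\min_{\text{consistent worlds}}\mathbb E\,p_Y(g)=\sup_\varphi\Big\{\mathbb E\varphi_Y(b)-\mathbb E\max_y\big(\varphi_y(g)-p_y(g)\big)\Big\}.\tag{2}$$

A probability vector $\pi$ with $\max_y(a_y-\pi_y)\le s$ exists exactly when $\sum_y(a_y-s)_+\le1$. Thus
$$\sigma(a)=\min_\pi\max_y(a_y-\pi_y),$$
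and the minimum is attained at $\pi_y=(a_y-\sigma(a))_+$. Optimizing (2) over $p$ proves (i).

This formula also shows that $\sigma$ is convex, nondecreasing and 1-Lipschitz for the supremum norm. Therefore $\sigma(\varphi)$ is convex and Lipschitz.

(ii) For affine scores, $\mathbb E[\varphi_Y(g)\mid t]=\varphi_Y(b(t))$. If the true answer is ranked strictly first, then $s\varphi_Y(g)-\sigma(s\varphi(g))$ lies in $[0,1]$ and tends to one as $s\to\infty$. Hence $J(s\varphi)\to1$.

(iii) Let $\omega,\omega'$ be the posteriors of two consistent worlds. For every $y$,
$$1-\langle\omega,\omega'\rangle\le1-\omega_y\omega'_y\le2\Big(1-\frac{\omega_y+\omega'_y}2\Big).$$
Take the best $y$ for each $g$ and integrate. The right side becomes twice the Bayes error of the average world. That world is consistent, so its Bayes error is at most $1-\mathrm{Acc}^\star$. ∎

### A.2 Proof of Theorem 2

Suppose that an elimination keeps the true text in the true world. We show by induction that it does so in every consistent world. If $t\in\mathcal L_{j-1}(g)$ almost surely, then
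$$\ell_{j,t}(g)\le\max_{t'\in\mathcal L_{j-1}(g)}\ell_{j,t'}(g).$$
The expectations of both sides depend only on $(P,b,\nu)$, and they are equal in the true world. So equality holds almost surely in every consistent world, and $t\in\mathcal L_j(g)$. If the survivors share their answer, reading it has accuracy one.

For the converse, give each kernel $\omega$ from $\mathbb R^d$ to $\mathcal T$ the moment vector
$$\Big(\int\omega_t(g)\,(1,g)\,d\nu\Big)_{t\in\mathcal T}\in\mathbb R^{(d+1)|\mathcal T|}.$$
The kernel defines a consistent world exactly when this vector equals $m^\star=(P(t)(1,b(t)))_t$. Let $\mathcal K_j$ be the convex set of moment vectors of kernels supported on $\mathcal L_j$.

If $m^\star$ is not in the relative interior of $\mathcal K_{j-1}$, then some linear functional is nonconstant on $\mathcal K_{j-1}$ and maximal at $m^\star$. It has the form $\int\sum_t\omega_t\ell_{j,t}\,d\nu$ with $\ell_{j,t}$ affine, and we use these scores in round $j$. The maximizing kernels are exactly those supported on $\mathcal L_j$. Hence every consistent world is supported on $\mathcal L_j$, and $\dim\mathcal K_j<\dim\mathcal K_{j-1}$.

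After at most $(d+1)|\mathcal T|$ rounds, $m^\star$ lies in the relative interior of $\mathcal K_j$. It is then the moment vector of a mixture that puts positive weight on the uniform kernel on $\mathcal L_j$. In this consistent world, every survivor has positive posterior probability. So $\mathrm{Acc}^\star=1$ forces the survivors to share their answer almost surely. The construction did not use the question. ∎

### A.3 Proof of Theorem 5

> **Lemma 1 (Few Values and Low Degree Give Low Rank).** Let a measurable $G:\mathbb R^d\to\mathbb R^d$ take at most $e^H$ values, all of norm at most $M$. For all integers $D,k\ge1$, there is a subspace $V$ of dimension at most $k$ with
> $$\|\Pi_{V^\perp}G^{\le D}\|^2\le e^2M^2(1+H)^D/k.$$

*Proof.* Take a singular value decomposition $G^{\le D}=\sum_is_iQ_i(z)v_i$. Here $s_1\ge s_2\ge\dots\ge0$, the $v_i$ are orthonormal vectors, and the $Q_i$ are orthonormal polynomials of degree at most $D$. We have $s_i=\mathbb E\big[\langle v_i,G\rangle\,\mathbb E[Q_i\mid G]\big]$. Cauchy–Schwarz gives
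$$\Big(\sum_is_i\Big)^2\le M^2\sum_i\mathbb E\big[\mathbb E[Q_i\mid G]^2\big].$$
By Bessel's inequality and (F3), a level set $B$ of $G$ with mass $\pi>0$ contributes to the last sum
$$\frac1\pi\sum_i\big(\mathbb E[Q_i\mathbf 1_B]\big)^2\le\frac{\|\mathbf 1_B^{\le D}\|^2}{\pi}\le(\ell-1)^D\pi^{1-2/\ell}.$$
By concavity, these contributions total at most $(\ell-1)^De^{2H/\ell}$. Take $\ell=H+2$ and let $V$ be the span of the first $k$ vectors $v_i$. The claim follows from $\sum_{i>k}s_i^2\le(\sum_is_i)^2/k$. ∎

We prove Theorem 5 with error $C\delta$, which suffices after rescaling $\delta$. Put $D=\lceil1/(\lambda\delta)\rceil$ and $\varphi_y=\Psi+p_y$. Below, $\varphi$ denotes $\Psi$ or any $\varphi_y$, so that $\Psi\le\varphi\le\Psi+1$.

**Step 0: one bound on all radial derivatives.** Subtracting an affine function from $\Psi$ preserves the hypotheses, so we may assume $\Psi\ge\Psi(0)=0$. Define
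$$R(v)=\frac{\Psi((1+\lambda)v)-\Psi(v)+1}{\lambda}.$$
Convexity gives $\Psi((1+\lambda)v)\ge(1+\lambda)\Psi(v)$. It also gives $\lambda\langle a,v\rangle\le\varphi((1+\lambda)v)-\varphi(v)$ for every subgradient $a\in\partial\varphi(v)$. Hence
$$0\le\Psi\le R,\qquad\mathbb ER\le2/\lambda,\qquad\langle a,v\rangle\le R(v)\quad\text{for all }a\in\partial\varphi(v).\tag{3}$$

**Step 1: $p$ has low degree.** Let $\theta=1-1/D$ and $UF(v)=\mathbb EF(\theta v+\sqrt{1-\theta^2}\,z)$. By Jensen's inequality and (3),
$$U\varphi(v)\ge\varphi(\theta v)\ge\varphi(v)-R(v)/D.$$
For $\varphi=\Psi$, this says that $B=U\Psi-\Psi+R/D$ is nonnegative. For $\varphi=\varphi_y$, it says that $p_y-Up_y\le B$. Since $\sum_yp_y\le1$ and $U$ preserves means,
$$\mathbb E\langle p,p-Up\rangle\le\mathbb EB\le\frac2{\lambda D}\le2\delta.$$
The operator $U$ multiplies Hermite degree $j$ by $\theta^j$, and $\theta^j\le1/e$ for $j>D$. Therefore
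$$\|p^{>D}\|^2\le4\delta.\tag{4}$$

**Step 2: few answers matter.** Let $\eta=\delta^29^{-D}$. Call $y$ *heavy* if $\mathbb Ep_y\ge\eta$, and *light* otherwise. There are at most $1/\eta$ heavy answers. By (F3) with $\ell=4$,
$$\sum_{y\text{ light}}\|p_y^{\le D}\|^2\le3^D\sum_{y\text{ light}}(\mathbb Ep_y)^{3/2}\le3^D\sqrt\eta=\delta.\tag{5}$$

**Step 3: $p$ is close to a function whose gradients have small width.** Let $\Lambda=1/(\lambda\delta^2)$, and write $^*$ for the convex conjugate. The set
$$T=\{a:\Psi^*(a)\le\Lambda+1\}$$
is compact and convex, and it contains $0$. Fenchel's inequality and (3) give
$$w(T)\le\mathbb E\Psi(z)+\Lambda+1\le4\Lambda.\tag{6}$$

Define $\varphi^T(v)=\max_{a\in T}\big(\langle a,v\rangle-\varphi^*(a)\big)$. Its gradient lies in $T$ wherever it exists. Since $\Psi^*-1\le\varphi^*\le\Psi^*$, the functions $p_y^T=\varphi_y^T-\Psi^T$ take values in $[0,1]$.

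Call $v$ *good* if $R(v)\le\Lambda$. By Markov's inequality, $z$ fails to be good with probability at most $2\delta^2$. If $v$ is good and $a\in\partial\varphi(v)$, then
$$\Psi^*(a)\le\varphi^*(a)+1=\langle a,v\rangle-\varphi(v)+1\le\Lambda+1.$$
So $a\in T$ and $\varphi^T(v)=\varphi(v)$. Thus $p^T=p$ at good points.

Let $m=\lceil1/\delta\rceil$. Let $\tau(v)$ be the larger of $\delta$ and the $(m+1)$-th largest coordinate of $p^T(v)$, with $\tau=\delta$ if there are at most $m$ coordinates. Set $q_y=(p_y^T-\tau)_+$. At each point, at most $m$ coordinates of $q$ are nonzero.

At good points, $\tau=\delta$ and $|p-q|^2=\sum_y\min(p_y,\delta)^2\le\delta$. Elsewhere, $|p-q|^2\le1+m\le3/\delta$. Hence
$$\|p-q\|^2\le7\delta.\tag{7}$$

Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. So, almost everywhere, $\nabla\tau\in T-T$, and $\nabla q_y$ vanishes where $q_y=0$. It follows that
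$$\nabla q_y\in S:=2(T-T),\qquad w(S)\le4w(T)\le16\Lambda.\tag{8}$$

**Step 4: choosing the subspace.** We have $\Lambda\le D^2$ and $1/\delta\le D$. By (F4), $S$ has a $\delta$-net that contains $0$ and has at most $\exp(CD^6)$ points. Since $0\in S$, every point of $S$ has norm at most $\sqrt{2\pi}\,w(S)\le CD^2$.

Let $G_y$ be $\nabla q_y$ rounded to the nearest point of the net. Almost everywhere, at most $m$ of these gradients are nonzero, so
$$\sum_y\|\nabla q_y-G_y\|^2\le m\delta^2\le2\delta.\tag{9}$$
For each heavy $y$, Lemma 1 gives a subspace $V_y$ of dimension at most $\exp(CD\log2D)$ with
$$\|\Pi_{V_y^\perp}G_y^{\le D}\|^2\le\eta\delta.\tag{10}$$
Let $V$ be the sum of these at most $1/\eta$ subspaces. After enlarging $C$, we still have $\dim V\le\exp(CD\log2D)$.

**Step 5: the error.** The operator $\mathcal EF=F-\mathbb E[F\mid\Pi_Vz]$ is an orthogonal projection that preserves each Hermite degree. Also $\nabla(q_y^{\le D})=(\nabla q_y)^{\le D-1}$. The Poincaré inequality (F5) in the variables of $V^\perp$, together with (9) and (10), gives
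$$\sum_{y\text{ heavy}}\|\mathcal Eq_y^{\le D}\|^2\le\sum_{y\text{ heavy}}\|\Pi_{V^\perp}(\nabla q_y)^{\le D}\|^2\le2(2\delta)+2\delta=6\delta.$$
Combining this with (4), (5) and (7),
$$\|\mathcal Ep\|^2\le4\delta+\delta+2(7\delta)+2(6\delta)=31\delta.\qquad∎$$

### A.4 Proof of Theorem 3

By Theorem 1, choose scores with $J(\varphi)\ge\mathrm{Acc}^\star-\varepsilon/2$. Write $\Psi=\sigma(\varphi)$ and $p=p^\varphi$. Then $\Psi+p_y=\max(\varphi_y,\Psi)$ is convex and at least $\varphi_y$.

Under (A2), $b(t)=\mathbb E[u\mid t]$. Jensen's inequality gives $\mathbb E\varphi_Y(b)\le\mathbb E\varphi_Y(u)$ and $\mathbb E\Psi(g)\ge\mathbb E\Psi(u+\xi)$. Hence
$$J(\varphi)\le\mathbb E\Big[\mathbb E[p_Y(u)\mid c]-\gamma_c\Big],\qquad\gamma_c:=\mathbb E[\Psi(u+\xi)-\Psi(u)\mid c]\ge0.\tag{11}$$
A system with $\gamma_c>1$ contributes a negative term, so any rule will do for it.

Fix a system with $\gamma_c\le1$. Write $u=m_c+Az$, with $A$ injective and $z$ standard Gaussian, and let $\lambda=1/(3\kappa)$. Then $(1+\lambda)^2\le1+1/\kappa$, so
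$$(1+\lambda)^2\Sigma_c\preceq\Sigma_c+\Gamma_c.$$
Thus $u+\xi$ has the law of $m_c+(1+\lambda)Az$ plus an independent centered Gaussian. By Jensen's inequality,
$$\mathbb E\big[\Psi(m_c+(1+\lambda)Az)-\Psi(m_c+Az)\big]\le\gamma_c\le1.$$

Apply Theorem 5 to $\Psi(m_c+A\,\cdot)$ and $p(m_c+A\,\cdot)$, with $\delta=\varepsilon^2/4$. It gives a subspace $V$ of dimension at most $K(\kappa,\varepsilon)$ such that the probability vector $\bar p=\mathbb E[p(u)\mid c,\Pi_Vz]$ satisfies
$$\mathbb E[p_Y(u)-\bar p_Y\mid c]\le\mathbb E\big[|p(u)-\bar p|\ \big|\ c\big]\le\varepsilon/2.$$
The vector $\bar p$ is a function of $c$ and $L_cu$, where $L_c=\Pi_VA^{+}$ and $A^+$ is the pseudoinverse. By (11), this rule has accuracy at least $J(\varphi)-\varepsilon/2$. ∎

### A.5 Proof of Proposition 1

Inequality (11) still holds. Fix a system with $\gamma_c\le1$, and translate so that $\mathbb Eu=0$.

By (F5), $u=\Phi(z)$ in law, with $\Phi$ being $\sqrt\kappa$-Lipschitz. Let $z_\alpha$ be an $\alpha$-correlated copy of $z$. For a smooth convex $F$ with bounded first and second derivatives, the Gaussian covariance identity gives
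$$\mathbb E\langle u,\nabla F(u)\rangle=\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2F(u)\,\nabla\Phi(z)\,\nabla\Phi(z_\alpha)^\top\big)\,d\alpha\le\kappa\,\mathbb E\Delta F(u).$$
Put $a_s=\sqrt{1+s/\kappa}$ and $v_s=a_su+\sqrt{1-s}\,\xi$. Applying the last bound conditionally on $\xi$,
$$\frac d{ds}\mathbb EF(v_s)=\frac{\mathbb E\langle u,\nabla F(v_s)\rangle}{2\kappa a_s}-\frac12\mathbb E\Delta F(v_s)\le0.$$
By mollification, $\mathbb E\Psi(a_1u)\le\mathbb E\Psi(u+\xi)$. With $\lambda=1/(3\kappa)$, we have $1+\lambda\le a_1$, and so $\mathbb E[\Psi((1+\lambda)u)-\Psi(u)]\le1$.

Steps 0 and 3 of Appendix A.3 now apply under the law of $u$. The only change is in (6), where we use $\mathbb E\Psi(\xi)\le\mathbb E\Psi(u+\xi)\le\mathbb E\Psi(u)+1$. We obtain a function $q$ with $\mathbb E|p(u)-q(u)|^2\le7\delta$. It has at most $2/\delta$ nonzero coordinates at each point, and its gradients lie in a set $S$ with $w(S)\le C\kappa/\delta^2$.

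Let $V$ be the span of a $(\delta/\sqrt\kappa)$-net of $S$. By (F4), $\dim V\le\exp(C\kappa^3/\delta^6)$. Almost everywhere,
$$\sum_y|\Pi_{V^\perp}\nabla q_y|^2\le2\delta/\kappa.$$
The conditional laws of $u$ given $\Pi_Vu$ satisfy (F5), so $\mathbb E|q(u)-\mathbb E[q(u)\mid\Pi_Vu]|^2\le2\delta$. The same bound holds for $p$ with $18\delta$. Take $\delta=\varepsilon^2/72$ and conclude as in Appendix A.4. ∎

### A.6 Proof of Theorem 4

**(i)** Choose scores with $J(\varphi)\ge\max(0,\mathrm{Acc}^\star-\varepsilon/2)$, and write $\Psi=\sigma(\varphi)$ and $p=p^\varphi$. We have
$$0\le J(\varphi)\le\mathbb Ep_Y(b)+\mathbb E\Psi(b)-\mathbb E\Psi(g),$$
so $\mathbb E\Psi(g)-\mathbb E\Psi(b)\le1$. Let $V$ be the subspace obtained in Appendix A.4 with $u=\rho f$.

For any function $F$, put $\tilde F(v)=\mathbb EF(\Pi_Vv+\rho\,\Pi_{V^\perp}z)$. The scores $\tilde\Psi+\tilde p_y$ are convex and Lipschitz. Since $\tilde p$ is a probability vector, their threshold is $\tilde\Psi$ and their reader is $\tilde p$. Moreover,
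$$\mathbb E\tilde\Psi(b)=\mathbb E\Psi(b),\qquad\mathbb E\tilde\Psi(g)\le\mathbb E\Psi(g),\qquad\mathbb E\tilde p_Y(b)\ge\mathbb Ep_Y(b)-\varepsilon/2.$$
The first inequality is Jensen's, and the second follows from the choice of $V$. So these scores have objective at least $J(\varphi)-\varepsilon/2$, and Theorem 1(i) concludes.

**(ii)** Let $M(v)=\max_iv_i$, let $\theta$ be the median of $M(f)$, and let $Y=\operatorname{sign}(M(f)-\theta)$. Take
$$\varphi_+(v)=\sqrt\kappa\,\big(M(v)/\rho-\theta\big),\qquad\varphi_-=0.$$
The quantity $\varphi_Y(b)-\sigma(\varphi(b))$ is nonnegative, and it equals one when $|M(f)-\theta|\ge\kappa^{-1/2}$. Since $\sigma$ is 1-Lipschitz and $g$ has the law of $f$,
$$1-J(\varphi)\le\mathbb P\big(|M(f)-\theta|\le\kappa^{-1/2}\big)+\sqrt\kappa\,(1/\rho-1)\,\mathbb E|M(f)|.$$
We have $\mathbb E|M(f)|\le C\sqrt{\log d}$, and $\mathbb P(|M(f)-\theta|\le s)\le Cs\sqrt{\log d}$ by [25]. Also $1/\rho-1\le1/\kappa$ for $\kappa\ge2$. Hence, if $c_0$ is small,
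$$1-\mathrm{Acc}^\star\le C\sqrt{\log d/\kappa}\le\varepsilon.$$

Now let $\Pi$ be an orthogonal projection of rank $k\le\sqrt d$. Let $f'$ be a copy of $f$ that shares $\Pi f$ and is otherwise independent. The normal comparison inequality [26, Theorem 2.1] gives
$$\operatorname{Var}\mathbb P(Y=-1\mid\Pi f)=\mathbb P\big(M(f)\le\theta,\ M(f')\le\theta\big)-\tfrac14\le\tfrac14\sum_{i,j}|\Pi_{ij}|\,e^{-\theta^2/(1+|\Pi_{ij}|)}.$$
Since $\sum_{i,j}\Pi_{ij}^2=k$, at most $4k$ entries exceed $1/2$ in absolute value, and $\sum_{i,j}|\Pi_{ij}|\le d\sqrt k$. Gaussian tail estimates give $e^{-\theta^2/2}\le C\sqrt{\log d}/d$. The variance is therefore at most
$$ke^{-\theta^2/2}+d\sqrt k\,e^{-2\theta^2/3}\le Cd^{-1/12}\log d.$$
The best accuracy from $\Pi f$ exceeds $\frac12$ by at most the square root of this variance, which is below $\varepsilon$ for large $\kappa$.

**(iii)** Suppose that the Lipschitz predictors exist. In every consistent world, $\mathbb E[gf^\top]=\rho I$, so $\mathbb E|\Pi_V(g-f)|^2\le2k(1-\rho)$ when $\dim V\le k$. Applying the predictor to $g$ gives
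$$\mathrm{Acc}^\star\ge1-\eta-L\sqrt{2k(1-\rho)}.$$

Conversely, choose $\rho$ such that $\mathrm{Acc}^\star\ge1-\eta/2$ throughout the family. By (i), each question has a reader $\tilde p$ that uses at most $K(\kappa,\eta/2)$ directions and has accuracy at least $1-\eta$ in the Gaussian world. The probability vector
$$v\mapsto\mathbb E\,\tilde p\big(\rho v+\sqrt{1-\rho^2}\,z\big)$$
has this accuracy when applied to $f$. It uses the same directions, and it is $\sqrt\kappa$-Lipschitz by Gaussian integration by parts.

**(iv)** Apply (2) to the reader that answers $-h(g)$. It suffices to show that all scores satisfy
$$X:=\mathbb E\varphi_Y(\rho f)-\mathbb E\max_y\big(\varphi_y(g)-\mathbf 1\{y\ne h(g)\}\big)\le4\varepsilon.$$
Let $\Psi=\max(\varphi_+,\varphi_-)-1$. The maximum in $X$ is at least $\Psi(g)$. So replacing $\varphi_y$ by $\max(\varphi_y,\Psi)$ leaves this maximum unchanged and cannot decrease $X$. We may therefore write $\varphi_y=\Psi+p_y$ with $p_y\in[0,1]$. Since $X\le1+\mathbb E\Psi(\rho z)-\mathbb E\Psi(z)$, we may also assume $\mathbb E\Psi(z)-\mathbb E\Psi(\rho z)\le1$.

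Let $r=(1+\rho)/2$ and $\lambda=1/(4\kappa)$, so that $r(1+\lambda)\le1$. For $s\in\{\rho,r\}$, Theorem 5 applies to $\Psi(s\,\cdot)$ and $p(s\,\cdot)/2$, and we take $\delta=\varepsilon^2/8$.

Write $\varphi_y=\bar\varphi+y\beta$, where $\bar\varphi=(\varphi_++\varphi_-)/2$ is convex and $\beta=(p_+-p_-)/2$ satisfies $|\beta|\le\frac12$. By Theorem 5, $\beta(sz)$ is within $\varepsilon/2$ in $L^1$ of its conditional mean given at most $K(\kappa,\varepsilon)$ directions. Diffuseness then gives
$$|\mathbb E[Y\beta(\rho f)]|\le\varepsilon,\qquad|\mathbb E[h(g)\beta(sg)]|\le\varepsilon\quad\text{for }s\in\{\rho,r\}.$$

Convexity gives $\varphi_y(g)\ge2\varphi_y(rg)-\varphi_y(\rho g)$. Bounding the maximum in $X$ below by its term $y=h(g)$,
$$X\le\mathbb E\varphi_Y(\rho f)+\mathbb E\varphi_{h(g)}(\rho g)-2\,\mathbb E\varphi_{h(g)}(rg)\le2\,\mathbb E\bar\varphi(\rho z)-2\,\mathbb E\bar\varphi(rz)+4\varepsilon\le4\varepsilon.\qquad∎$$

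**The example of Section 3.2.** Let $\dim V\le k$, and let $z'$ be $z$ with its component in $V$ resampled. The gradient $\nabla Q(z)$ is standard Gaussian, so (F5) gives $\mathbb E(Q(z)-Q(z'))^2\le2k$. The sign of $Q(z')$ is centered and independent of $\Pi_Vz$. Hence
$$\mathbb E\big|\mathbb E[\operatorname{sign}Q(z)\mid\Pi_Vz]\big|\le2\,\mathbb P\big(|Q(z)|\le d^{1/4}\big)+4k/\sqrt d.$$
For fixed $k$, this tends to zero uniformly in $V$, because $Q(z)/\sqrt d$ converges in law to $N(0,\frac12)$.

## B Limitations

**The guarantees are worst-case.** A pair-free reader may do much better in a particular world. The theorems say that the alignment and the unpaired laws cannot establish this. They also treat the alignment as given, and do not address how to find it.

**The bounds do not quite match.** At fixed accuracy, the logarithm of the number of directions lies between orders $\kappa$ and $\kappa\log\kappa$. We have not closed this gap or optimized the dependence on $\varepsilon$. The constants are too large to give numerical limits at current embedding widths.

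**The barrier needs an assumption on the state.** Theorems 1 and 2 hold for any anchor with a finite mean. Theorem 3 needs (A2), and it is vacuous if every state is declared a system of its own. Proposition 1 is our only extension to other state distributions.

**Training is not analyzed.** We prove no bound on the time or the unpaired sample size needed to maximize $J$, and we report no experiments. For $L$-Lipschitz scores, replacing $b$ by an estimate $\hat b$ changes $J$ by at most $L\,\mathbb E|b-\hat b|$.

## C Further Related Work

**Finding the alignment.** Recent work aligns frozen encoders with few or no pairs, and studies when the alignment is identifiable [27, 28, 29]. Our results start where those methods end, with an exact map. Their limits apply however the map was obtained.

**Limits of text-trained decoders.** Billa [30] bounds the information that a given text-trained decoder extracts from another modality, using the theory of mismatched decoding. Theorem 3 concerns all readers at once, including those that use the full unpaired distribution of the anchor.
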